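# Negative Weights Make Quadrature Features Near-Optimal for Kernel Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well quadrature features can approximate an isotropic kernel, and show that the answer depends on the sign of the weights. For data uniform on a sphere in $\mathbb R^d$, any rank-$r$ approximation of any continuous isotropic kernel can be replaced by a signed quadrature rule with at most $(2r)^{(d+1)/(d-2)}$ nodes, at the price of a factor $\sqrt2$ in the error. This is at most $16r$ nodes whenever $r\le 2^{d-3}$. For the Gaussian kernel we deduce the optimal number of nodes from polynomial to beyond exponential precision. For example, it is $\varepsilon^{-2(1-\theta)/(1+\theta)+o(1)}$ when $\log(1/\varepsilon)=d^{\theta}$ with $0<\theta<1$. Further, we prove that no rule with nonnegative weights attains this optimum. Such rules need up to nearly $d$ times more nodes at polynomial precision, and exponentially more at high precision, where the gap reaches $2^{d/2-o(d)}$.

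## 1 Introduction

Kernel machines are costly on large datasets, and the usual remedy is to replace the kernel by a short explicit feature expansion. Random Fourier features (RFF) [1] obtain one by sampling the integral representation $K(x,y)=\mathbb E\cos(\omega^\top(x-y))$. Quadrature methods [2], [3], [4] choose the nodes and weights more carefully. In both cases the approximate kernel is a *rule*

$$F(x,y)=\sum_{i=1}^N a_i\cos\big(\gamma_i^\top(x-y)\big),\qquad a_i\in\mathbb R,\quad \gamma_i\in\mathbb R^d. \tag{1}$$

Liu, Huang, Chen and Suykens [2] use fully symmetric rules to reduce the number $N$ of nodes, and relate them to sparse grids and spherical-radial rules. Their rules have negative weights, so their feature maps have imaginary coordinates. Their comparison of particular rules leads to two questions about all rules:

1. How few nodes can a rule have, compared with the best feature map of any kind?
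2. Are negative weights an artifact of the construction, or are they needed?

Our starting point is the third-degree rule of [2], which can be written as $f(0)+\frac12\Delta_hf(0)$. Here $\Delta_h$ is the finite-difference Laplacian on the coordinate axes, and the negative weight comes from the center of its stencil. Polynomials in a discrete Laplacian approximate polynomials in $\|x-y\|^2$. If the stencil is a simplex, the number of nodes is close to the rank of the polynomial kernel being approximated. We make the following contributions:

- We prove that signed rules are nearly as efficient as the best low-rank approximation. The result is non-asymptotic and holds for every continuous isotropic kernel, bandwidth and accuracy, see Section 3.
- We prove a lower bound for all rules with nonnegative weights, again for every such kernel, see Section 4.
- For the Gaussian kernel we obtain the optimal number of nodes, and show that nonnegative weights cost up to exponentially more, see Section 5 and Table 1.

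**Table 1.** Nodes needed for error $\varepsilon$ on the Gaussian kernel with fixed bandwidth, as $d\to\infty$.

| Accuracy | Signed weights, $N_\pm$ | Nonnegative weights, $N_+$ |
|---|---|---|
| $d^{-k-1}\ll\varepsilon^2\ll d^{-k}$ | $(1+o(1))\,d^k/k!$ | $\Theta(\varepsilon^{-2})$ |
| $\log(1/\varepsilon)=d^\theta$, $0<\theta<1$ | $\varepsilon^{-2(1-\theta)/(1+\theta)+o(1)}$ | $\ge\exp(d^{2\theta-1-o(1)})N_\pm$ if $\theta>1/2$ |
| $\varepsilon=d^{-d}$ | $4^{d+o(d)}$ | $\ge 4.83^d$ |
| $d\log d\ll\log(1/\varepsilon)\le e^{o(d)}$ | optimal rank $\times\,e^{o(d)}$ | $\ge2^{d/2-o(d)}N_\pm$ |

## 2 Related Works and Preliminaries

In this section, we review the closest work on feature maps and cubature, and then fix notation.

### 2.1 Related Works

Monte Carlo based methods use nonnegative weights. They include orthogonal features [5], quasi-Monte Carlo features [6] and optimized couplings [7]. Leverage score sampling [8], [9] relates the number of features to the spectrum of the kernel. Its guarantees concern regularized function approximation or spectral approximation, which differ from the error in the kernel itself.

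Quadrature based methods include sparse grids [3], spherical-radial rules [4], [10], and fully symmetric rules [2], [11]. These works bound the error of specific constructions from above. Polynomial approximations of radial kernels are known to have low rank [12], but they are not of the form (1).

In cubature theory, signed formulas of fixed degree with the optimal order of nodes are known [13], [14]. Hinrichs and Novak [13] come close to the dimension lower bound in degrees five and seven. The node count in our Lemma 1 equals that of the Grundmann–Möller formulas for the simplex [15]. Reproducing polynomials by finite differences is a standard device, see, e.g., [16].

Lower bounds for positive spherical designs come from the linear programming method of Delsarte, Goethals and Seidel [17]. Yudin [18] improved their bound at large strength, and Salmon [19] studies the exponent of the linear program when strength and dimension grow together. Our test function belongs to this method. It uses the Laplacian to control signs, as in [18], and is analogous to the Elias–Bassalygo bound for codes.

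**Relation to previous works:** We claim no better bound for exact positive designs. What is new is the comparison of signed rules with arbitrary low-rank approximations, a positivity bound that tolerates approximation error and arbitrary node lengths, and the resulting separation.

### 2.2 Preliminaries: Errors and Spherical Harmonics

Let $S$ and $B$ be the unit sphere and the closed unit ball of $\mathbb R^d$, with $d\ge4$. A kernel is *isotropic* if it is a continuous real function of $\|x-y\|$. The bandwidth is absorbed into the kernel and the nodes.

We write $\|\cdot\|_2$ for the $L^2$ norm under independent uniform $x,y\in S$. It is the Hilbert–Schmidt norm of the integral operator, and the population version of the Frobenius error used in [2]. We write $\|\cdot\|_\infty$ for the supremum over $B\times B$.

**Definition 1.** Let $N_\pm(\varepsilon)$ be the least $N$ for which a rule (1) has $\|K-F\|_2<\varepsilon$. Let $N_+(\varepsilon)$ be the least such $N$ with all $a_i\ge0$. Let $r(\varepsilon)$ be the least $r$ for which some $M=\sum_{i=1}^r\varphi_i(x)\psi_i(y)$, with bounded measurable real factors, has $\|K-M\|_2<\varepsilon$. A superscript $\infty$ denotes the same quantities for $\|\cdot\|_\infty$.

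We use standard facts on spherical harmonics [20]. Put $\eta=(d-2)/2$. The harmonics of degree $j$ form a space of dimension

$$D_j=\frac{2j+d-2}{j+d-2}\binom{j+d-2}{j},\qquad \frac{j+d-2}{j+1}\le\frac{D_{j+1}}{D_j}\le\frac{2j+d}{j+1}. \tag{2}$$

Let $\Pi_j$ be the projection onto this space, and let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. Then $|P_j|\le1$ on $[-1,1]$, and $\Pi_j$ has kernel $D_jP_j(x^\top y)$. On $S\times S$ an isotropic kernel has an expansion

$$K=\sum_{j\ge0}\lambda_jD_jP_j(x^\top y),\qquad\text{and we put}\quad w_j=D_j\lambda_j^2,\quad \tau_k^2=\sum_{j>k}w_j. \tag{3}$$

The function $\cos(\gamma^\top x)$ has only even harmonics, and $\sin(\gamma^\top x)$ has only odd ones. Write $\gamma_i=\rho_iu_i$ with $\rho_i\ge0$ and $u_i\in S$. By the Funk–Hecke formula, the diagonal blocks of a rule are

$$F_j:=\Pi_jF\Pi_j=\sum_{i=1}^Na_i\,\mu_j(\rho_i)\,Y_i\otimes Y_i,\qquad \mu_j(\rho)=D_j\Big[\Gamma(d/2)(2/\rho)^{\eta}J_{j+\eta}(\rho)\Big]^2. \tag{4}$$

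Here $J$ is the Bessel function, and $Y_i(x)=\sqrt{D_j}P_j(u_i^\top x)$ satisfies $\langle Y_i,Y_{i'}\rangle=P_j(u_i^\top u_{i'})$. Parseval's identity gives $\sum_j\mu_j(\rho)=1$. Each $F_j$ has rank at most $N$. With $t_j=\operatorname{tr}F_j$, we have

$$\|K-F\|_2^2\ \ge\ \|F_j-\lambda_j\Pi_j\|_2^2=\Big(\|F_j\|_2^2-\frac{t_j^2}{D_j}\Big)+\frac{(t_j-D_j\lambda_j)^2}{D_j}, \tag{5}$$

and both terms on the right are nonnegative.

## 3 Signed Rules for Kernel Approximation

In this section, we construct the rules and compare them with arbitrary feature maps.

Let $v_0,\dots,v_d\in\mathbb R^d$ be the vertices of a regular simplex, normalized so that $\sum_iv_i=0$ and $\sum_iv_iv_i^\top=I_d$. For a real polynomial $p$, a step $h>0$ and $z=x-y$, define

$$q_h(z)=\frac2{h^2}\sum_{i=0}^d\big(1-e^{\mathrm i hv_i^\top z}\big),\qquad F_{p,h}(z)=\operatorname{Re}\,p\big(q_h(z)\big). \tag{6}$$

If $\deg p\le k$, expanding (6) gives a rule with real weights. Its nodes are $h\sum_i\alpha_iv_i$, where the $\alpha_i$ are nonnegative integers with sum at most $k$.

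**Lemma 1.** *Let $\deg p\le k$.*

*(a) The rule $F_{p,h}$ has at most $\binom{d+k+1}{k}$ nodes, and converges to $p(\|x-y\|^2)$ uniformly on $B\times B$ as $h\to0$.*

*(b) Suppose $|p|\le1$ on $[0,4]$. For each integer $m\ge1$, some rule with at most $m\binom{d+k+1}{k}$ nodes approximates $p(\|x-y\|^2)$ uniformly within $33^k3^{-m}$, and has $\sum_i|a_i|\le4m\,(18(d+1)m^2)^k$.*

*Proof.* See Appendix A.1.

**Theorem 1** (Near-optimality of signed rules). *For every isotropic kernel and every $\varepsilon>0$,*

$$N_\pm(\varepsilon)\ge\tfrac12\,r(\varepsilon)\qquad\text{and}\qquad N_\pm(\sqrt2\,\varepsilon)\le\big(2r(\varepsilon)\big)^{\frac{d+1}{d-2}}.$$

*In particular, $N_\pm(\sqrt2\,\varepsilon)\le16\,r(\varepsilon)$ whenever $r(\varepsilon)\le2^{d-3}$. For the uniform error, if $r=r^\infty(\varepsilon)\ge1$, then*

$$N_\pm^\infty(4\sqrt r\,\varepsilon)\le(2r)^{\frac{d+1}{d-2}}.$$

*Proof.* See Appendix A.2.

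**Remark:** The benchmark $r(\varepsilon)$ includes Nyström, Taylor and Mercer features. Theorem 1 therefore shows that, for uniform data on the sphere, restricting to Fourier features costs only constant factors up to exponentially large ranks. The simplex is important here. With the coordinate stencil, the nodes would fill a lattice $\ell_1$ ball, which is exponentially larger when $k$ is proportional to $d$.

## 4 Nonnegative Rules and Their Limitation

In this section, we show why nonnegative rules behave differently. By a rank count, resolving the harmonics of degree $j$ requires about $D_j$ nodes. With nonnegative weights it requires about $D_n$ nodes, up to a factor of order $j$, for a larger degree $n$.

Put $A_m=(\eta)_m/m!$, where $(\cdot)_m$ is the rising factorial. Note that $1\le A_m\le\min\{d^m,2^{m+d}\}$.

**Theorem 2** (The cost of nonnegative weights). *Let $K$ be an isotropic kernel, and let $1\le j\le n$ be integers with*

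$$n(n+d-2)\le j(2j+d-2). \tag{7}$$

*If $8A_{n-j}\,\varepsilon^2\le D_j\lambda_j^2$, then*

$$N_+(\varepsilon)\ge\frac{D_n}{2(j+1)}.$$

*Proof.* See Appendix B.

**Remark:** Condition (7) allows $n\approx j+j^2/d$ when $j\ll d$, and $n\approx\sqrt2\,j$ when $j\gg d$. In the latter case $D_n/D_j=2^{d/2+o(d)}$, the same factor as in Blichfeldt's bound for sphere packings. The theorem holds for each fixed rule. It therefore applies to every realization of a randomized or data-dependent method with nonnegative weights.

## 5 Optimal Quadrature for the Gaussian Kernel

In this section, we apply the two constructions of bounds to $K(x,y)=\exp(-s\|x-y\|^2/2)$, where $s=1/\sigma^2$. We write $a\ll b$ for $a/b\to0$, and put

$$H(t)=(1+t)\log(1+t)-t\log t.$$

**Theorem 3.** *Fix $s>0$, and let $d\to\infty$ with $\varepsilon=\varepsilon(d)$.*

*(i) If $d^{-k-1}\ll\varepsilon^2\ll d^{-k}$ for a fixed integer $k\ge1$, then*

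$$N_\pm(\varepsilon)=(1+o(1))\frac{d^k}{k!},\qquad N_+(\varepsilon)=\Theta(\varepsilon^{-2}).$$

*(ii) If $\log(1/\varepsilon)=d^{\theta+o(1)}$ with $0<\theta<1$, then*

$$N_\pm(\varepsilon)=\varepsilon^{-2\frac{1-\theta}{1+\theta}+o(1)}.$$

*If moreover $\theta>1/2$, then $N_+(\varepsilon)/N_\pm(\varepsilon)\ge\exp(d^{2\theta-1-o(1)})$.*

*(iii) If $\log(1/\varepsilon)/(d\log d)\to\kappa\in(0,\infty)$, let $\nu>\kappa$ solve $\nu(1+\nu)=\kappa(1+2\kappa)$. Then*

$$N_\pm(\varepsilon)=e^{dH(\kappa)+o(d)},\qquad e^{dH(\nu)-o(d)}\le N_+(\varepsilon)\le e^{dH(2\kappa)+o(d)}.$$

*(iv) If $\log(1/\varepsilon)\gg d\log d$ and $\log\log(1/\varepsilon)\ll d$, then*

$$N_\pm(\varepsilon)=e^{o(d)}\,r(\varepsilon),\qquad 2^{d/2-o(d)}\le\frac{N_+(\varepsilon)}{N_\pm(\varepsilon)}\le2^{d+o(d)}.$$

*Statements (iii) and (iv) also hold for the uniform error on the ball.*

*Proof.* See Appendix C.

**Remark:** Three points help to read the theorem.

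1. In regime (i), RFF already has the optimal order among nonnegative rules. Signed rules improve on it by a factor that can be nearly $d$.
2. By (ii), the best mean squared error with $N=\exp(d^\theta)$ nodes is $N^{-(1+\theta)/(1-\theta)+o(1)}$. This gives the exact exponent by which quadrature can improve on the Monte Carlo rate $N^{-1}$.
3. The weights in (6) diverge as $h\to0$, but this limit is not needed. In all four regimes, Lemma 1(b) gives error below $2\varepsilon$ with $\sum_i|a_i|\le\varepsilon^{-O(1)}$, at the cost of a factor $O(\log(1/\varepsilon))$ in the number of nodes. See Appendix C.5.

## 6 Conclusion

We have shown that signed quadrature features are nearly as efficient as arbitrary low-rank approximations of an isotropic kernel on the sphere. For the Gaussian kernel, negative weights are necessary for this efficiency, and at high precision they save an exponential factor in both mean square and uniform error.

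Two questions remain open. We have not determined the exact exponent for nonnegative rules in regimes (ii)–(iv). Also, our weights are large, so the results concern approximation power and do not establish numerical stability. We do not know whether rules with bounded $\sum_i|a_i|$ can be equally efficient.

---

The appendices are organized as follows. Appendix A treats signed rules, Appendix B proves the bound for nonnegative rules, and Appendix C treats the Gaussian kernel.

## Appendix A: Guarantees for Signed Rules

### A.1 Proof of Lemma 1

(a) There are $\binom{d+k+1}{k}$ vectors of $d+1$ nonnegative integers with sum at most $k$. Since $\sum_iv_i^\top z=0$ and $\sum_i(v_i^\top z)^2=\|z\|^2$, Taylor's formula gives

$$\big|q_h(z)-\|z\|^2\big|\le\frac h3\sum_i|v_i^\top z|^3\le\frac h3\|z\|^3.$$

This proves uniform convergence for $\|z\|\le2$.

(b) Fix $\|z\|\le2$ and put $f(h)=\frac12[p(q_h(z))+p(q_{-h}(z))]$. This is an even entire function of $h$. It equals $F_{p,h}(z)$ for $h>0$, and $f(0)=p(\|z\|^2)$.

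For complex $|h|\le1$, the inequality $|e^w-1-w|\le|w|^2e^{|w|}/2$ gives $|q_h(z)|\le4e^2<30$. Bernstein's inequality bounds a polynomial of degree at most $k$ at $\zeta\in\mathbb C$ by $(2|\zeta|+1)^k$ times its maximum modulus on $[-1,1]$. Taking $\zeta=(t-2)/2$ gives $|p(t)|\le33^k$ for $|t|\le30$. Hence $|f|\le33^k$ on the unit disc.

Interpolate $f$ at the points $\pm h_l$, where $h_l=l/(2m)$ and $1\le l\le m$. The value of the interpolant at $0$ is the rule

$$\sum_{l=1}^mL_lF_{p,h_l}(z),\qquad L_l=\frac{2(-1)^{l-1}m!^2}{(m-l)!\,(m+l)!},\qquad |L_l|\le2.$$

By Hermite's contour formula on the unit circle, its error is at most

$$33^k\prod_{l=1}^m\frac{h_l^2}{1-h_l^2}\le33^k3^{-m}.$$

By Cauchy's estimate, the coefficient of $t^j$ in $p$ has modulus at most $33^k30^{-j}$. The absolute values of the weights of $q_{h_l}$ sum to at most $16(d+1)m^2$. So those of $F_{p,h_l}$ sum to at most

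$$33^k\sum_{j=0}^k\Big(\frac{16(d+1)m^2}{30}\Big)^j\le2\big(18(d+1)m^2\big)^k.$$

Summing over $l$ completes the proof. ∎

### A.2 Proof of Theorem 1

A rule with $N$ nodes has rank at most $2N$, which gives the first inequality.

Let $M$ have rank at most $r$ and $\|K-M\|_2<\varepsilon$. The case $r=0$ is trivial. Otherwise, let $k$ be the largest integer with $D_k\le2r$. For $j>k$, the block $\Pi_jM\Pi_j$ vanishes on a subspace of the degree-$j$ harmonics of dimension at least $D_j-r\ge D_j/2$. Therefore

$$\|\lambda_j\Pi_j-\Pi_jM\Pi_j\|_2^2\ge w_j/2.$$

Summing over $j>k$ gives $\tau_k<\sqrt2\,\varepsilon$.

On $S\times S$ we have $x^\top y=1-\|x-y\|^2/2$. So the part of (3) with $j\le k$ is a polynomial of degree at most $k$ in $\|x-y\|^2$. By Lemma 1(a), some rule with at most $\binom{d+k+1}{k}$ nodes has error below $\sqrt2\,\varepsilon$.

To count these nodes, note that

$$D_k\ge\binom{d+k-2}{k}=\prod_{i=1}^{d-2}\Big(1+\frac ki\Big)\ge\Big(1+\frac k{d-1}\Big)^{d-2}.$$

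Hence

$$\binom{d+k+1}{k}=\prod_{i=1}^{d+1}\Big(1+\frac ki\Big)\le\Big(1+\frac k{d-1}\Big)^3D_k\le D_k^{\frac{d+1}{d-2}}. \tag{8}$$

Since $D_k\le2r$, this proves the second inequality. If $2r\le2^{d-2}$, then $(2r)^{3/(d-2)}\le8$, which gives the bound $16r$.

Now suppose $\|K-M\|_\infty<\varepsilon$, and keep the same $k$. Let $\bar M(x,y)$ be the average of $M(Ox,Oy)$ over the orthogonal group. Then $|K-\bar M|\le\varepsilon$. Moreover, $\bar M$ has an expansion (3) whose coefficients satisfy $D_j\bar\lambda_j=\operatorname{tr}(\Pi_jM\Pi_j)$.

Put $\Pi=\sum_{j>k}\Pi_j$. The operator $\Pi M\Pi$ has rank at most $r$, so its trace norm satisfies

$$\sum_{j>k}D_j|\bar\lambda_j|\le\|\Pi M\Pi\|_{\rm tr}\le\sqrt r\,\|\Pi M\Pi\|_2\le\sqrt r\,(\varepsilon+\tau_k)\le(1+\sqrt2)\sqrt r\,\varepsilon.$$

Since $|P_j|\le1$, the polynomial $\sum_{j\le k}D_j\bar\lambda_jP_j(1-\|x-y\|^2/2)$ is within $(2+\sqrt2)\sqrt r\,\varepsilon$ of $K$ almost everywhere on $S\times S$. Both are continuous functions of $\|x-y\|\in[0,2]$, so the bound holds on all of $B\times B$. As $2+\sqrt2<4$, Lemma 1(a) and (8) finish the proof. ∎

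## Appendix B: Proof of Theorem 2

Write $P_j^2=\sum_{l=0}^jc_{j,l}P_{2l}$. We first compare these coefficients for two degrees.

**Lemma 2.** *We have $c_{j,l}>0$ and $c_{j,0}=1/D_j$. For $l\le j\le n$,*

$$D_nc_{n,l}\le2A_{n-j}\,D_jc_{j,l}.$$

*Proof.* Put $B_m=(2\eta)_m/m!$, so that $D_j=(j+\eta)B_j/\eta$. Dougall's linearization formula [21, Eq. 18.18.22], with the normalization $P_j(1)=1$, reads

$$D_jc_{j,l}=\frac{(2l+\eta)A_l^2}{\eta}\cdot\frac{j+\eta}{j+l+\eta}\cdot\frac{A_{j-l}}{A_{j+l}}\cdot\frac{B_{j+l}}{B_j}.$$

This gives the first two claims.

Since $\eta\ge1$, the sequences $A_m$ and $B_m$ are nondecreasing and log-concave, with $A_0=1$. Now replace $j$ by $n$ in the four factors. The first is unchanged. The second lies in $[1/2,1]$, so it at most doubles. The third grows by a factor at most $A_{n-l}/A_{j-l}\le A_{n-j}$. The fourth does not increase. ∎

We can now prove Theorem 2.

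*Proof.* Let $F$ be a nonnegative rule with $N$ nodes and $\|K-F\|_2<\varepsilon$. Put $b_i=a_i\mu_j(\rho_i)\ge0$ and $t=t_j=\sum_ib_i$. Define

$$E_l=\sum_{i,i'}b_ib_{i'}P_{2l}(u_i^\top u_{i'}).$$

Then $E_0=t^2$, and $E_l\ge0$ because $P_{2l}$ is a positive definite kernel on $S$. By (4), $\|F_j\|_2^2=\sum_{l=0}^jc_{j,l}E_l$. So (5) gives

$$\sum_{l=1}^jc_{j,l}E_l\le\varepsilon^2,\qquad |t-D_j\lambda_j|\le\sqrt{D_j}\,\varepsilon. \tag{9}$$

The hypothesis on $\varepsilon$ implies $\sqrt{D_j}\,\varepsilon\le D_j|\lambda_j|/2$. Therefore

$$t^2\ge D_j^2\lambda_j^2/4\ge2A_{n-j}D_j\varepsilon^2>0. \tag{10}$$

Let $\Lambda_m=m(m+d-2)$, so that the spherical Laplacian satisfies $\Delta P_m=-\Lambda_mP_m$. Put $\Lambda=\Lambda_{2j+2}$ and $G=(\Lambda+\Delta)P_n^2$. The product rule and the expansion of $P_n^2$ give two expressions for $G$:

$$G(\xi)=(\Lambda-2\Lambda_n)P_n(\xi)^2+2(1-\xi^2)P_n'(\xi)^2=\sum_{l=0}^n(\Lambda-\Lambda_{2l})c_{n,l}P_{2l}(\xi).$$

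Condition (7) says that $2\Lambda_n\le\Lambda_{2j}$. So the first expression shows that $G\ge0$ on $[-1,1]$ and

$$G(1)\ge\Lambda_{2j+2}-\Lambda_{2j}=8j+2d\ge\frac{\Lambda}{j+1}.$$

In the second expression, all coefficients with $l>j$ are nonpositive.

Since $b_i\ge0$ and $G\ge0$, we may discard the off-diagonal terms in the double sum below. This is the only use of nonnegativity of the weights. With the Cauchy–Schwarz inequality we get

$$\frac{\Lambda}{j+1}\cdot\frac{t^2}N\le G(1)\sum_ib_i^2\le\sum_{i,i'}b_ib_{i'}G(u_i^\top u_{i'})\le\Lambda\sum_{l=0}^jc_{n,l}E_l.$$

By Lemma 2, (9) and (10),

$$\sum_{l=0}^jc_{n,l}E_l\le\frac{t^2+2A_{n-j}D_j\varepsilon^2}{D_n}\le\frac{2t^2}{D_n}.$$

Combining the last two displays gives $N\ge D_n/(2(j+1))$. ∎

## Appendix C: Proof of Theorem 3

Throughout this appendix $d$ is large, and implied constants may depend on $s$ and on the fixed parameters of the regime.

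### C.1 Spectral estimates

The Funk–Hecke formula gives

$$\lambda_j=e^{-s}\sum_{m\ge0}\frac{(s/2)^{j+2m}}{m!\,(d/2)_{j+m}}.$$

Comparing terms yields $\lambda_{j+1}/\lambda_j\le s/(2j+d)<1$. Together with $\lambda_0\le1$ and (2), this gives

$$e^{-s}\frac{(s/2)^j}{(d/2)_j}\le\lambda_j\le\frac{(s/2)^j}{(d/2)_j},\qquad \frac{w_{j+1}}{w_j}\le\frac{s^2}{(j+1)(2j+d)}. \tag{11}$$

Consequently, uniformly for $j\ge1$,

$$\log D_j=j\log(1+d/j)+O(j),\qquad \log(1/w_j)=j\log\big(j(j+d)\big)+O(j). \tag{12}$$

Let $k$ be the least integer with $\tau_k<\varepsilon$. In regime (i) this is the given $k$, because $w_j=\Theta(d^{-j})$ for fixed $j$. By (11) we have $w_{k+1}<\varepsilon^2\le2w_k$, and hence

$$2\log(1/\varepsilon)=k\log\big(k(k+d)\big)+O(k+\log d). \tag{13}$$

The eigenvalues decrease and $\tau_{k-1}\ge\varepsilon$, so the Eckart–Young theorem gives $r(\varepsilon)\ge D_{k-1}$. With Lemma 1(a) and (8),

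$$\frac{D_{k-1}}2\le\frac{r(\varepsilon)}2\le N_\pm(\varepsilon)\le\binom{d+k+1}{k}\le\Big(1+\frac k{d-1}\Big)^3D_k. \tag{14}$$

### C.2 Proof of (i)

**Signed rules.** The block $F_k$ has rank at most $N$, so error below $\varepsilon$ forces $(D_k-N)\lambda_k^2<\varepsilon^2=o(w_k)$. Thus $N\ge(1-o(1))D_k$. Together with (14), this gives $N_\pm\sim d^k/k!$.

**Nonnegative rules.** RFF has expected squared error at most $1/N$. So $N_+\le\varepsilon^{-2}+1=o(D_{k+1})$.

For the lower bound we show that a nonnegative rule must place mass on harmonics that it cannot resolve. Put $\delta=se^{-s}/10$. We claim that, for all $\rho\ge0$,

$$\mu_1(\rho)\le2\delta\,\mu_0(\rho)+C\big(\mu_{k+1}(\rho)+\mu_{k+2}(\rho)\big), \tag{15}$$

where $C$ depends only on $k$ and $s$.

If $\rho^2\le\delta d$, then $\sqrt{\mu_0}=|\mathbb E\cos(\rho x_1)|\ge1-\delta/2$, where $x$ is uniform on $S$. Hence $\mu_1\le1-\mu_0\le\delta\le2\delta\mu_0$.

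If $\rho^2>\delta d$, use the recurrence $J_{\alpha-1}=(2\alpha/\rho)J_\alpha-J_{\alpha+1}$. Since $D_{j-1}/D_j=O(1/d)$ for fixed $j$, it gives

$$\sqrt{\mu_{j-1}}\le O(1)\sqrt{\mu_j}+\sqrt{\mu_{j+1}}.$$

Applying this for $j=2,\dots,k+1$ proves (15).

Take a nonnegative rule with $N=N_+(\varepsilon)$ nodes and error below $\varepsilon$. By (5) and (11), $t_0\le2$ and

$$t_1\ge d\lambda_1-\sqrt d\,\varepsilon\ge se^{-s}-o(1).$$

Summing (15) against the weights $a_i\ge0$ shows that $t_j\ge c$ for some $j\in\{k+1,k+2\}$ and a constant $c>0$. Since $F_j$ has rank at most $N$, we have $\|F_j\|_2^2\ge t_j^2/N$. Now (5) gives

$$\varepsilon^2\ge t_j^2\Big(\frac1N-\frac1{D_j}\Big)\ge\frac{c^2}{2N}.$$

This proves (i). ∎

### C.3 Proof of (ii)

By (13), $k=d^{\theta+o(1)}$ and $2\log(1/\varepsilon)\sim(1+\theta)k\log d$. By (12) and (14), $\log N_\pm\sim(1-\theta)k\log d$. This proves the first claim.

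Let $\theta>1/2$. Put $m=\lfloor k^2/(5d)\rfloor$, $j=k-3m$ and $n=k+m$. Then $m=d^{2\theta-1+o(1)}$ and $m=o(k)$.

Condition (7) is equivalent to $4m(d-2)\le2j^2-n^2$. It holds because the right side is $(1-o(1))k^2$. By (11),

$$w_j\ge(jd/s^2)^{3m}w_k\ge d^{9m/2}w_k\ge16\,d^{4m}w_k\ge8A_{n-j}\varepsilon^2.$$

So Theorem 2 applies. With (2) it gives

$$N_+\ge\frac{D_{k+m}}{2k+2}\ge\frac{2^mD_k}{2k+2}.$$

Since $N_\pm\le8D_k$ by (14), the second claim follows. ∎

### C.4 Proof of (iii) and (iv)

By (13), $k/d\to\kappa$ in (iii). In (iv), $k/d\to\infty$ and $\log k=o(d)$. In both cases $d=O(k)$ and $\log(1/\varepsilon)=k\log k+O(k)$. By (2) and (14), both $r(\varepsilon)$ and $N_\pm(\varepsilon)$ equal $e^{o(d)}D_k$.

We use two consequences of (2):

- If $n/d\to t\in(0,\infty)$, then $D_n=e^{dH(t)+o(d)}$.
- If $k/d\to\infty$ and $n/k\to t\in(0,\infty)$, then $D_n/D_k=t^de^{o(d)}$.

Fix $\delta\in(0,1)$.

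**Lower bound.** Put $j=\lfloor(1-\delta)k\rfloor$, and let $n$ be the largest integer satisfying (7). Then $j\le n\le2j$, so $A_{n-j}=e^{O(k)}$. By (11), $w_j/w_k\ge(j/s)^{2\delta k}$, which exceeds $16A_{n-j}$ for large $d$. Since $\varepsilon^2\le2w_k$, Theorem 2 gives $N_+\ge D_n/(2k+2)$.

In (iii), $n/d$ tends to the positive root $\nu'$ of $\nu'(1+\nu')=\kappa'(1+2\kappa')$, where $\kappa'=(1-\delta)\kappa$. In (iv), $n/k\to\sqrt2(1-\delta)$. Letting $\delta\to0$ proves both lower bounds on $N_+$.

**Upper bounds in uniform norm.** Put $k'=\lceil(1+\delta)k\rceil$, so that $(2s)^{k'}/k'!=o(\varepsilon)$. The Taylor polynomial of $e^{-st/2}$ of degree $k'-1$ has error at most $(2s)^{k'}/k'!$ on $[0,4]$. So Lemma 1(a) gives $N_\pm^\infty\le e^{o(d)}D_{k'}$.

By Tchakaloff's theorem [22], the measure $\mathcal N(0,sI_d)$ has a nonnegative cubature formula of degree $2k'$ with at most $\binom{2k'+d}{d}$ nodes. As in [3], expanding the cosine bounds its error at $\|z\|\le2$ by

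$$\frac{2\,\mathbb E(\omega^\top z)^{2k'}}{(2k')!}\le\frac{2(2s)^{k'}}{k'!}=o(\varepsilon).$$

Hence $N_+^\infty\le e^{o(d)}D_{2k'}$.

Each of $r$, $N_\pm$ and $N_+$ is at most its uniform counterpart, and $r^\infty\le2N_\pm^\infty$. Letting $\delta\to0$ proves all remaining claims in both norms. ∎

### C.5 Size of the weights

The part of (3) with $j\le k$ is bounded in modulus by $\sum_jD_j\lambda_j=1$. Apply Lemma 1(b) to it, with the least $m$ such that $33^k3^{-m}\le\varepsilon$. The resulting rule has $\|K-F\|_2<2\varepsilon$.

In all four regimes $\log(1/\varepsilon)=\Theta(k\log(k+d))$. Therefore $m=O(\log(1/\varepsilon))$ and $4m(18(d+1)m^2)^k\le\varepsilon^{-O(1)}$, as stated after Theorem 3. ∎
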